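\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Sharp error bounds for regularized spline extension\\ on Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spline extension approximates a function on a domain in $\R^d$ by least squares. It uses tensor product B-splines of degree $p$ and knot spacing $h$ on a bounding box, samples on a $q$ times finer grid, and a singular value decomposition truncated at a threshold $\epsilon$. We study the error on the domain itself, for $d\ge2$, $p\ge1$, $p+1>d/2$ and $q\ge2$. We determine its worst case over uniformly Lipschitz domains and functions in $H^{p+1}$, up to constant factors, for $e^{-c/h}\le\epsilon\le h^{1/2}$ and $(p,q)\ne(1,2)$. With the best such threshold, linear oversampling gives order $1/2$ in $L^2$, whatever the degree. For order $p+1$, it is necessary and sufficient that the number of samples grows quadratically with the number of unknowns. In $H^m$, $m\le p$, the best order is $p+1-2m$ rather than $p+1-m$, even with unlimited sampling. We also construct a single Lipschitz domain on which no choice of $q$ and $\epsilon$ gives a uniform order above $2p(p+1)/(2p+d)$ for functions in $C^{p+1}$. The main example amplifies the error of every solver that satisfies the usual residual bound, including the AZ algorithm.
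\end{abstract}

\noindent\textbf{Keywords}\, B-spline, spline extension, frames, oversampling, regularization, lower bounds

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}\, 41A15, 41A25, 65D07, 65F22

\section{Introduction}

A convenient way to approximate a function on an irregular domain $\Omega\subset[0,1]^d$ is to ignore the geometry when choosing the basis. Copp\'e and Huybrechs~\cite{CH} do so with $N=n^d$ tensor product B-splines of degree $p$ and knot spacing $h=1/n$. They sample the function at those points of a $q$ times finer grid that lie in $\Omega$, and regularize the least squares problem with a threshold $\epsilon$. For fixed $q$, their algorithm takes $\mathcal O(N^{3(d-1)/d})$ operations. Based on frame theory and on measured residuals, they argue that this \emph{spline extension} is of high order on domains of any shape, with oversampling and regularization taking care of the ill-conditioning.

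The established alternative is to modify the basis near the boundary. Extended B-splines~\cite{Hollig} are stable and retain the approximation order, and two-stage methods built on them converge at the optimal rate on Lipschitz domains for sufficiently dense data~\cite{DPR}. M\"o\ss ner and Reif~\cite{MR} obtain stable bases by normalization and selection. For the unmodified basis, the effect of small cut cells on the condition number is analysed in~\cite{dePrenter,Voet}. A large condition number, however, does not imply that a regularized approximation is inaccurate.

Indeed, the theory of frames~\cite{AH1,AH2,HH} bounds the $L^2$ error independently of the condition number, provided the samples are rich enough. For polynomial frames on an interval, an oversampling factor proportional to $\log(1/\epsilon)$ suffices~\cite{AS}. We are not aware of a corresponding sampling rate for spline extension, nor of bounds on the order it can reach once its parameters are optimized. In this paper we determine both. The theorems of~\cite{CH}, which concern duals, rank and cost, are not affected. We find that the residual does converge at the full rate for small $\epsilon$, but that the error on $\Omega$ in general does not.

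We collect some estimates for sampled splines in~\S\ref{s:splines}. In~\S\ref{s:scheme} we define the scheme and state the main result, a two-sided estimate of the worst-case error on Lipschitz domains in terms of $h$, $q$ and $\epsilon$. It concerns functions in $H^{p+1}$ with $p+1>d/2$. Among thresholds $\epsilon\le h^{1/2}$ the choice $h^{p+1/2}$ is optimal, and the $L^2$ error is then $\mathcal O(h^{p+1})$ precisely when the number of samples is at least proportional to $N^2$. Each derivative of the error costs two powers of $h$, and further sampling does not change that.

The upper bounds are proved in~\S\ref{s:upper}, and the domains that attain them are constructed in~\S\ref{s:lower}. The central example has a row of geometrically shrinking teeth on its boundary. They force every spline with a small residual to grow exponentially along the row, until its coefficients reach $1/\epsilon$. The growing spline is one of Schoenberg's eigensplines~\cite{Schoenberg}. The idea of using graded geometry to make an $L^2$ projection large in another norm is known for finite elements, see in particular Oswald's counterexample~\cite{Oswald}. There the mesh degenerates, whereas here the mesh is uniform and the Lipschitz constant of the domain is fixed. Finally, in~\S\ref{s:fixed} we treat domains that do not depend on the parameters, among them a disk from the experiments of~\cite{CH}.

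\section{B-splines and their samples}\label{s:splines}

Throughout, $d\ge2$, $p\ge1$ and $p+1>d/2$, so that functions in $H^{p+1}(\R^d)$ are continuous. Let $\beta$ be the centred B-spline of degree $p$. It is supported on $[-\frac{p+1}2,\frac{p+1}2]$, and its integer shifts have knots in $\Z+\frac{p+1}2$. By a spline we mean a function
\[
s(t)=\sum_{k\in\Z^d}c_k\beta_k(t),\qquad \beta_k(t)=\prod_{i=1}^d\beta(t_i-k_i).
\]
Thus we work with unit knot spacing, and we will dilate the domain instead.

The oversampling factor is $q\in\{2,3,\dots\}\cup\{\infty\}$. For $S\subset\R^l$ we put
\[
\|u\|_{q,S}^2=q^{-l}\sum_{t\in S\cap q^{-1}\Z^l}|u(t)|^2 .
\]
For $q=\infty$ this is understood as the squared norm of $L^2(S)$, and $1/q=0$. Note that a grid point off a knot hyperplane is at distance at least $1/(2q)$ from it.

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $p$ and the number $\alpha$ in Assumption~\ref{ass} below. In particular they do not depend on $q$. The following univariate estimates are proved in Appendix~\ref{app}.

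\begin{lemma}\label{l:uni}
Let $s$ be a univariate spline and $\pi$ a polynomial of degree at most $p$.
\begin{enumerate}
\item[(a)] If $I\subset I^*$ are closed intervals with $|I|\ge(p+1)/q$ and $0<|I^*|\lesssim|I|$, then $\|\pi\|_{L^\infty(I^*)}\lesssim|I|^{-1/2}\|\pi\|_{q,I}$.
\item[(b)] If $I$ is the union of $p+1$ consecutive closed knot intervals, then $|c_k|\lesssim\|s\|_{q,I}$ for each B-spline that does not vanish identically on $I$.
\item[(c)] Measure $y$ from a knot, and let $a$ be the number for which $s-a\,y_+^p$ is a polynomial on $[-1,1]$. For $0<\rho\le1$ and $0\le m\le p$,
\begin{equation}\label{e:jumpc}
\rho^{p+1/2-m}|a|\lesssim\|s^{(m)}\|_{L^2(-\rho,\rho)},\qquad \rho^p|a|\lesssim\|s\|_{L^\infty(-\rho,\rho)}.
\end{equation}
If in addition $\rho\ge1/q$, then
\begin{equation}\label{e:jumpd}
\rho^{p+1/2}|a|\lesssim\|s\|_{q,[-p-1,\rho]}.
\end{equation}
\end{enumerate}
\end{lemma}

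Parts (a) and (b) extend to cubes by applying them in each variable in turn. We call $a$ the \emph{jump} of $s$ at the knot.

\section{The approximation scheme and its error}\label{s:scheme}

\subsection{Discretization and regularization}

\begin{assumption}\label{ass}
The set $\Omega\subset[\alpha,1-\alpha]^d$ is the closure of a Lipschitz domain. For $0<r\le1$, every ball of radius $r$ with centre in $\Omega$ contains an axis-parallel cube of side $\alpha r$ that lies in $\Omega$. Moreover, $\partial\Omega$ can be covered by $\alpha^{-1}r^{1-d}$ balls of radius $r$.
\end{assumption}

We denote this class by $\cL$. Each Lipschitz domain with closure in $(0,1)^d$ satisfies the assumption for some $\alpha>0$. We fix any $\alpha$ that is small enough, depending on $d$, for $\cL$ to contain the graph domains~\eqref{e:graph} below.

Let $n$ be large and $h=1/n$. We retain the B-splines whose support meets $n\Omega$, and abbreviate $\|\cdot\|_{q,n\Omega}$ to $\|\cdot\|_q$. The periodization in~\cite{CH} plays no role, since $\Omega$ stays away from the sides of the box. The operator $A$ maps a coefficient vector, with Euclidean norm $\|\cdot\|$, to the samples of its spline in $n\Omega$, with norm $\|\cdot\|_q$. The right-hand side $b$ consists of the samples of $f(h\,\cdot)$. For finite $q$, $A$ is the collocation matrix of~\cite{CH} scaled by $q^{-d/2}$, and there are $M\asymp q^dN$ samples. For $q=\infty$, $A^*A$ is the Gram matrix of their continuous scheme.

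Let $A_\epsilon^\dagger$ be the pseudoinverse of $A$ after discarding all singular values $\sigma\le\epsilon$, where $\epsilon>0$. The spline extension of $f$ is
\[
\cS f=s(n\,\cdot),\qquad s=\sum_kc_k\beta_k,\qquad c=A_\epsilon^\dagger b .
\]
The orthogonal projector $P=A_\epsilon^\dagger A$ satisfies
\begin{equation}\label{e:P}
\epsilon\|Pv\|\le\|APv\|_q\le\|Av\|_q,\qquad \|A(I-P)v\|_q\le\epsilon\|(I-P)v\|.
\end{equation}

We will also consider arbitrary coefficient vectors $c$ that satisfy the \emph{residual bound}
\begin{equation}\label{e:R}
\|b-Ac\|_q\le\Lambda\inf_v\big(\|b-Av\|_q+\epsilon\|v\|\big).
\end{equation}
The truncated SVD satisfies it with $\Lambda=1$ \cite[Lemma 3.3]{AZ}. The AZ algorithm, with a truncated SVD in its first step, satisfies it with $\Lambda=\max\{1,\|I-AZ^*\|\}$ \cite[Lemmas 2.1 and 3.3]{AZ}. For fixed $q$ and a fixed compact dual from~\cite{CH}, this number is bounded independently of $n$ and $\Omega$. Note that~\eqref{e:R} remains true when $\epsilon$ is increased.

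\subsection{The worst-case error}

We measure the error by
\[
E_m(\Omega)=\sup_f\|f-\cS f\|_{H^m(\Omega)},\qquad E_\infty(\Omega)=\sup_f\|f-\cS f\|_{L^\infty(\Omega)},
\]
where $f$ ranges over the unit ball of $H^{p+1}(\R^d)$. Two length scales appear in the result:
\[
\eta_\kappa=\max\big\{1/q,\ \epsilon^{2/(2p+\kappa)}\big\},\qquad\kappa\in\{1,d\}.
\]
They are the heights by which a flat layer ($\kappa=1$) or a cone ($\kappa=d$) can protrude through a knot hyperplane before the scheme notices the B-splines that start there.

\begin{theorem}\label{t:main}
There are $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$, $(p,q)\neq(1,2)$ and $e^{-c_0n}\le\epsilon\le h^{1/2}$. For integers $0\le m\le p$,
\[
\sup_{\Omega\in\cL}E_m(\Omega)\asymp h^{-m}\,\eta_1^{\,p+1/2-m}\Big(h^{1/2}+\frac{h^{p+1}}{\epsilon}\Big).
\]
If moreover $\epsilon\le h^{p+1/2}$, then
\[
\sup_{\Omega\in\cL}E_\infty(\Omega)\asymp \eta_d^{\,p}\,\frac{h^{p+1-d/2}}{\epsilon}.
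\]
\end{theorem}

\begin{corollary}\label{c:opt}
For $n\ge n_0$, all $q\ge 2$ and $0\le m\le p$,
\[
\inf_{0<\epsilon\le h^{1/2}}\ \sup_{\Omega\in\cL}E_m(\Omega)\asymp h^{1/2-m}\min\{q,n\}^{m-p-1/2},
\]
and $\epsilon=h^{p+1/2}$ attains this rate.
\end{corollary}

Both statements are proved in~\S\ref{ss:proofs}. For the worst case over $\cL$, with thresholds at most $h^{1/2}$, the corollary has three consequences.
\begin{enumerate}
\item With linear oversampling, $M=\mathcal O(N)$, the best $L^2$ error is of order $h^{1/2}$ for every degree.
\item An $L^2$ error $\mathcal O(h^{p+1})$ is attainable if and only if $q\gtrsim n$, i.e., $M\gtrsim N^2$. In terms of $M$, the best error over all $n$, $q$ and $\epsilon$ is of order $M^{-(p+1)/(2d)}$. This is half the order of spline approximation with $M$ degrees of freedom.
\item The best $H^m$ error over all $q$, including $q=\infty$, is of order $h^{p+1-2m}$. For linear splines, the worst-case $H^1$ error does not tend to zero.
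\end{enumerate}

\section{Upper bounds}\label{s:upper}

We first control a spline on $n\Omega$ by its samples and a small multiple of its coefficients. The argument follows the usual pattern for sampling inequalities, see, e.g., \cite{NWW}. We gain a factor $\eta^{1/2}$ because a spline is a polynomial away from the knot hyperplanes.

\begin{lemma}\label{l:samp}
Let $\Omega\in\cL$, $0<\eta\le1$ and $\eta\ge1/q$. A spline $s$ with coefficients $c$ satisfies
\begin{align*}
|s|_{H^m(n\Omega)}&\lesssim\eta^{-m}\big(\|s\|_q+\eta^{p+1/2}\|c\|\big),\qquad 0\le m\le p,\\
\|s\|_{L^\infty(n\Omega)}&\lesssim\eta^{-d/2}\big(\|s\|_q+\eta^{p+d/2}\|c\|\big).
\end{align*}
\end{lemma}

\begin{proof}
Put $r=(p+1)\eta/\alpha$. Both left-hand sides are $\lesssim\|c\|$, so we may assume $r<1$. Choose a maximal $\eta$-separated set in $n\Omega$, and let $B_i$ be the balls of radius $r$ around its points. They cover $n\Omega$ with bounded overlap. By Assumption~\ref{ass}, $B_i\cap n\Omega$ contains a cube $Q_i$ of side $(p+1)\eta$.

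If $B_i$ meets no knot hyperplane, let $\pi_i$ be the polynomial $s|_{B_i}$ and let $\gamma_i=0$. Otherwise, let $\pi_i$ be the Taylor polynomial of $s$ of degree $p-1$ at the centre, and let $\gamma_i$ be the largest $|c_k|$ for which $\supp\beta_k$ meets $B_i$. Since $\beta\in W^{p,\infty}(\R)$, in both cases
\[
\|\partial^j(s-\pi_i)\|_{L^\infty(B_i)}\lesssim\eta^{p-|j|}\gamma_i,\qquad |j|\le p .
\]
Lemma~\ref{l:uni}(a) gives
\[
\|\pi_i\|_{L^\infty(B_i)}\lesssim\eta^{-d/2}\|\pi_i\|_{q,Q_i}\lesssim\eta^{-d/2}\|s\|_{q,Q_i}+\eta^p\gamma_i .
\]
With the inverse inequality for polynomials we obtain
\[
\|\partial^js\|_{L^\infty(B_i)}\lesssim\eta^{-|j|}\big(\eta^{-d/2}\|s\|_{q,Q_i}+\eta^p\gamma_i\big).
\]
The case $j=0$ is the second claim. For the first, we square, multiply by $\eta^d$ and sum over $i$. Only $\mathcal O(\eta^{1-d})$ balls meet both a knot hyperplane and the support of a given B-spline, so $\sum_i\eta^d\gamma_i^2\lesssim\eta\|c\|^2$.
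\end{proof}

Next, we use that only B-splines near the boundary can hide from the samples.

\begin{lemma}\label{l:l1}
For $\Omega\in\cL$, every coefficient vector satisfies $\|v\|_{\ell^1}\lesssim n^{(d-1)/2}\|v\|+n^{d/2}\|Av\|_q$.
\end{lemma}

\begin{proof}
There are $\mathcal O(n^d)$ indices with $\supp\beta_k\subset n\Omega$. By Lemma~\ref{l:uni}(b), applied on each support, the sum of $|v_k|^2$ over these indices is $\lesssim\|Av\|_q^2$. The other supports meet the boundary of $n\Omega$, so there are $\mathcal O(n^{d-1})$ of them. Apply the Cauchy--Schwarz inequality to both groups.
\end{proof}

\begin{proposition}\label{p:upper}
For $\Omega\in\cL$, all $q\ge2$, $0<\epsilon\le h^{1/2}$ and $0\le m\le p$,
\[
E_m(\Omega)\lesssim h^{-m}\eta_1^{\,p+1/2-m}\Big(h^{1/2}+\frac{h^{p+1}}\epsilon\Big),\qquad
E_\infty(\Omega)\lesssim h^{-d/2}\eta_d^{\,p}\Big(h^{1/2}+\frac{h^{p+1}}\epsilon\Big).
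\]
\end{proposition}

\begin{proof}
Let $\|f\|_{H^{p+1}}\le1$ and $F=f(h\,\cdot)$, so that $\|F\|_{L^\infty}\lesssim1$ and $|F|_{H^{p+1}}\le h^{p+1-d/2}$. We use a standard quasi-interpolant~\cite{Schumaker}: $c_k^*=\int F\,\tilde\beta(\cdot-k)$, where $\tilde\beta$ is bounded, compactly supported and biorthogonal to the $\beta_k$. Then $|c^*_k|\lesssim1$. On each knot cell, the Bramble--Hilbert lemma bounds the $H^p$ and $L^\infty$ norms of $r=F-\sum_kc_k^*\beta_k$ by the $H^{p+1}$ seminorm of $F$ on a neighbourhood of fixed size. Summing over the cells,
\begin{equation}\label{e:r}
\|r\|_{H^p}+\|r\|_{L^\infty}+\|r\|_q\lesssim h^{p+1-d/2}.
\end{equation}

Restrict $c^*$ to the retained indices and put $v=(I-P)c^*$. By Lemma~\ref{l:l1} and~\eqref{e:P},
\[
\|v\|^2=\langle c^*,v\rangle\lesssim\|v\|_{\ell^1}\lesssim\big(n^{(d-1)/2}+\epsilon n^{d/2}\big)\|v\| .
\]
Hence $\|v\|\lesssim n^{(d-1)/2}$, as $\epsilon\le h^{1/2}$. Since $c-c^*=A_\epsilon^\dagger r-v$, it follows that
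\begin{equation}\label{e:energy}
\|A(c-c^*)\|_q+\epsilon\|c-c^*\|\lesssim\|r\|_q+\epsilon n^{(d-1)/2}\lesssim\epsilon\,h^{-d/2}\Big(h^{1/2}+\frac{h^{p+1}}\epsilon\Big).
\end{equation}
Now apply Lemma~\ref{l:samp} to the spline with coefficients $c-c^*$, with $\eta=\eta_1$ or $\eta=\eta_d$, and use $\epsilon\le\eta_\kappa^{p+\kappa/2}$. Returning from $n\Omega$ to $\Omega$ multiplies the $H^j$ seminorm by $h^{d/2-j}$, and the resulting bounds increase with $j$. This gives the stated bounds for that spline. By~\eqref{e:r} they also hold for $r$.
\end{proof}

For $f=1$ on $\Omega$ we have $b=A\mathbf 1$, where $\mathbf 1$ is the vector of ones. The same argument with $c^*=\mathbf 1$ and $r=0$ gives
\begin{equation}\label{e:resone}
\|s-1\|_q\lesssim\epsilon\,n^{(d-1)/2},\qquad\epsilon\le h^{1/2}.
\end{equation}

\begin{remark}
By~\eqref{e:r} and~\eqref{e:energy}, the normalized residual $h^{d/2}\|b-Ac\|_q$ is $\mathcal O(h^{p+1})$ for every $q$ once $\epsilon\le h^{p+1/2}$. The losses in Corollary~\ref{c:opt} therefore cannot be detected from residuals.
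\end{remark}

\section{Two families of domains}\label{s:lower}

All examples are boxes with a modified top face. Let $\xi$ be the knot in $[\frac n2,\frac n2+1)$, write $t=(t',t_d)$, and set
\begin{equation}\label{e:graph}
n\Omega=\big\{t:\ t'\in[\tfrac n4,\tfrac{3n}4]^{d-1},\ \tfrac n4\le t_d\le\xi+G(t')\big\}.
\end{equation}
The \emph{profile} $G$ is $1$-Lipschitz, with $0\le G\le n/8$. We use the height $y=t_d-\xi$ as last coordinate. For a spline $s$, let $a_s(t')$ be the jump of $s(t',\cdot)$ at $y=0$. It is a spline in $t'$.

The \emph{top B-splines} are those with $k_d=\xi+\frac{p+1}2$. Their last factor equals $y_+^p/p!$ for $y\le1$. Let $\psi(t')$ be the coefficient of this factor in $s(t',\cdot)$. The other $p+1$ univariate B-splines that contribute to the jump are linearly independent on $[-1,0]$. Applying this to $s-1$, we find
\begin{equation}\label{e:top}
|\psi(t')-1|\lesssim|a_{s-1}(t')|+\|s(t',\cdot)-1\|_{L^2(-1,0)}.
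\end{equation}

Both constructions prescribe $G$ only on part of the top face, and their conclusions hold whatever the profile is elsewhere. This will allow us to combine them in~\S\ref{s:fixed}.

\subsection{Terraces and cones}

The first family shows the effect of too few samples or too large a threshold. Let $D\subset\R^{d-1}$ be an axis-parallel box with sides at least $2$ and volume $|D|=\omega n^{d-1}$. Let $D^+$ be the box enlarged by $2p+2$ in all directions, and assume that $D^+\subset[\frac n4,\frac{3n}4]^{d-1}$. For $0<\rho\le\frac14$ we consider two profiles on $D^+$:
\begin{itemize}
\item a \emph{terrace}, $G=\rho$, for which we set $\kappa=1$;
\item a \emph{field of cones}, $G(t')=(\rho-\dist(t',\Z^{d-1}))_+$, for which we set $\kappa=d$.
\end{itemize}

\begin{proposition}\label{p:terrace}
There is a constant $c_1>0$ with the following property. Let $n\ge n_0$, and suppose that
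\begin{equation}\label{e:hidden}
\rho<\frac1{2q}\qquad\text{or}\qquad\rho^{p+\kappa/2}\le c_1\,\omega^{1/2}\min\{\epsilon,h^{1/2}\}.
\end{equation}
For a field of cones, $\|1-\cS1\|_{L^\infty(\Omega)}\gtrsim\rho^p$. For a terrace, if also $\epsilon\le h^{1/2}\le\omega$, then
\[
\|1-\cS1\|_{H^m(\Omega)}\gtrsim\omega^{1/2}h^{1/2-m}\rho^{p+1/2-m},\qquad 0\le m\le p .
\]
\end{proposition}

\begin{proof}
The computed coefficients are $c=P\mathbf 1$. Let $\mu$ be Lebesgue measure on $D$ if $\kappa=1$, and counting measure on $D\cap\Z^{d-1}$ if $\kappa=d$. In both cases $\mu(D)\asymp|D|$. For a top B-spline put $v_k=\int\prod_{i<d}\beta(t_i-k_i)\,d\mu\in[0,1]$, and put $v_k=0$ otherwise. Then $\int\psi\,d\mu=\langle P\mathbf 1,v\rangle$.

On $n\Omega$, the spline with coefficients $v$ is bounded by $y_+^p$ and vanishes unless $t'\in D^+$. If $\rho<1/(2q)$, then $Av=0$. Otherwise $\|Av\|_q\lesssim\rho^{p+\kappa/2}|D|^{1/2}$. In either case Lemma~\ref{l:l1}, \eqref{e:P} and~\eqref{e:hidden} give
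\[
\Big|\int\psi\,d\mu\Big|\le\|Pv\|_{\ell^1}\lesssim n^{(d-1)/2}\big(\epsilon^{-1}+n^{1/2}\big)\|Av\|_q\lesssim c_1|D| .
\]
For small $c_1$ we conclude that $\int|\psi-1|\,d\mu\ge\mu(D)/2$.

For a field of cones, it follows that $|\psi-1|\ge\frac12$ on the axis of some cone. The claim then follows from~\eqref{e:top} and~\eqref{e:jumpc}.

For a terrace, it follows that $\|\psi-1\|_{L^2(D)}\ge|D|^{1/2}/2$. By Lemma~\ref{l:uni}(b) and~\eqref{e:resone},
\[
\|s-1\|_{L^2(D\times(-1,0))}\lesssim\|s-1\|_q\lesssim\epsilon\,\omega^{-1/2}|D|^{1/2}\le h^{1/4}|D|^{1/2}.
\]
For large $n$, \eqref{e:top} therefore yields $\|a_{s-1}\|_{L^2(D)}\gtrsim|D|^{1/2}$. By~\eqref{e:jumpc}, $\|\partial_y^m(s-1)\|_{L^2(n\Omega)}\gtrsim\rho^{p+1/2-m}|D|^{1/2}$. It remains to multiply by $h^{d/2-m}$.
\end{proof}

A fixed multiple of the constant function, cut off outside $[0,1]^d$, lies in the unit balls of $H^{p+1}$ and $C^{p+1}$. Take a terrace that covers the whole top face, with $\omega\asymp1$ and with $\rho$ a small multiple of $\eta_1$. Then~\eqref{e:hidden} holds, and so
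\begin{equation}\label{e:lower1}
\sup_{\Omega\in\cL}E_m(\Omega)\gtrsim h^{1/2-m}\eta_1^{\,p+1/2-m},\qquad 0<\epsilon\le h^{1/2}.
\end{equation}

\subsection{A chain of shrinking teeth}\label{ss:chain}

The second family shows the effect of too small a threshold. After an integer translation we write $t'=(x,w)\in\R\times\R^{d-2}$, with $w=0$ within distance one of the middle of the top face in each coordinate. If $d=2$, the variable $w$ is absent.

\paragraph{An unstable recurrence.}
Let $\tau=0$ if $p\ge2$, and let $\tau\in[\frac14,\frac25]$ if $p=1$. The Laurent polynomial
\[
\Pi(z)=\sum_k\beta(\tau-k)z^k
\]
has a simple real zero $\theta<-1$. For $p=1$ it is $\theta=-(1-\tau)/\tau\in[-3,-\frac32]$. For $p\ge2$, $\Pi$ is a non-constant Euler--Frobenius polynomial up to a monomial factor. Its zeros are simple, negative and different from $-1$, and they come in reciprocal pairs~\cite{Schoenberg}. All constants below are uniform in $\tau$.

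Write $\Pi(z)=(z-\theta)R(z)$ with $R(z)=\sum_kr_kz^k$, so that $|R(\theta)|\asymp1$. Let $x_j=j+\tau$. For a univariate spline $a=\sum_ka_k\beta(\cdot-k)$ define
\[
\ell_j(a)=\sum_kr_ka_{j+k}.
\]
This functional involves only B-splines that are non-zero at $x_j$. The factorization of $\Pi$ says that $a(x_j)=\ell_{j+1}(a)-\theta\ell_j(a)$. Hence
\begin{equation}\label{e:rec}
\theta^{-J}\ell_J(a)=\ell_0(a)+\sum_{j=0}^{J-1}\theta^{-j-1}a(x_j).
\end{equation}
Note also that the open interval $(x_j,x_j+\frac12)$ contains no knot.

\paragraph{The profile.}
Let $\delta\in(0,\frac12)$ be a small number, to be chosen depending on $\Lambda$. Let $J$ be the largest integer with $\epsilon|\theta|^J\le\delta^{p+2}$. We assume that $\epsilon$ is so small that $J\ge5$. Put
\[
\lambda=|\theta|^{-2/(2p+3)},\qquad\rho_j=\max\{\delta\lambda^j,1/q\}.
\]
The ratio $\lambda$ is chosen such that
\begin{equation}\label{e:ratio}
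|\theta|\,\lambda^{p+2}=|\theta|^{-1}\lambda^{-(p+1)}=|\theta|^{-1/(2p+3)}<1 .
\end{equation}
Because the first quantity is less than one, the teeth will be narrow enough to let a spline grow like $\theta^j$ unnoticed. Because the second is, they will be high enough to force that growth.

Fix $\kappa\in\{1,d\}$ and $0<\rho\le\eta_\kappa/4$. The domain has a \emph{chain} if the strip $-2p-2\le x\le J+2p+2$ lies within the top face, and on this strip $G$ is the maximum of
\begin{align*}
&\text{the plateau} &&\big(\tfrac12-\dist(x,[-p-1,1])\big)_+,\\
&\text{the teeth} &&\big(\rho_j-|x-x_j|\big)_+,\qquad0\le j<J,\\
&\text{the probe} &&\big(\rho-\dist((x,w),T)\big)_+ .
\end{align*}
Here $T=[x_J,x_J+\frac12]\times\R^{d-2}$ if $\kappa=1$, and $T=\{(x_J+\frac i{2p},0):i=0,\dots,p\}$ if $\kappa=d$. We require that
\begin{equation}\label{e:grid}
\tau\in q^{-1}\Z\qquad\text{or}\qquad\delta\lambda^J\ge2(p+1)/q .
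\end{equation}
This is automatic if $p\ge2$ or $q=\infty$. For $p=1$ and $q\ge3$ it can be arranged, since $[\frac14,\frac25]$ then contains a grid point.

\begin{proposition}\label{p:chain}
For each $\Lambda\ge1$ there is a $\delta$ with the following property. Let $n\ge n_0$ and let $\Omega$ have a chain. Then there is an $F\in C_c^\infty(\R^d)$ with $\|F\|_{H^{p+1}}+\|F\|_{C^{p+1}}\lesssim1$ such that every spline $s$ whose coefficients satisfy~\eqref{e:R}, with $b$ the samples of $F$, obeys
\begin{align*}
|F-s|_{H^m(n\Omega)}&\gtrsim\rho^{p+1/2-m}/\epsilon\quad(0\le m\le p) &&\text{if }\kappa=1,\\
\|F-s\|_{L^\infty(n\Omega)}&\gtrsim\rho^{p}/\epsilon &&\text{if }\kappa=d .
\end{align*}
These constants may depend on $\Lambda$.
\end{proposition}

\begin{proof}
Until $\delta$ is fixed, the implied constants are independent of $\delta$ and $\Lambda$.

\emph{Step 1: the data.} Consider the combination of top B-splines
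\[
u=p!\,U(x)\,W(w)\,\beta\big(y-\tfrac{p+1}2\big),\qquad U(x)=\sum_{k=-p}^{J+p}\theta^k\beta(x-k),\qquad W(w)=\prod_i\beta(w_i).
\]
It is supported in the strip and equals $U(x)W(w)y_+^p$ on $n\Omega$. Its coefficient vector $v$ satisfies $\epsilon\|v\|\lesssim\epsilon|\theta|^J\le\delta^{p+2}$. Moreover,
\begin{equation}\label{e:U}
U(x_j)=\theta^j\Pi(\theta)=0\quad(0\le j<J),\qquad\ell_J(U)=\theta^JR(\theta).
\end{equation}
Let $\chi(x)\in[0,1]$ be a fixed Lipschitz cutoff, equal to $1$ for $x\le2$ and to $0$ for $x\ge3$. The function $\chi u$ has bounded support and Lipschitz constant $\lesssim1$. Let $F$ be its mollification at radius $\delta^{p+2}$. Then $\|F-\chi u\|_q\lesssim\delta^{p+2}$ and $F=0$ for $x\ge4$. The $H^{p+1}$ and $C^{p+1}$ norms of $F$ are bounded in terms of $\delta$.

\emph{Step 2: the growing spline fits the data.} On $n\Omega$, the function $(1-\chi)u$ can be non-zero only at points with $y>0$ under a tooth or under the probe. We estimate the sampled norm of $u$ on each of these sets.

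If $\rho_j=1/q$, then $x_j$ is a grid point by~\eqref{e:grid}. All samples with $y>0$ under this tooth have $x=x_j$, and $u$ vanishes there. If $\rho_j=\delta\lambda^j>1/q$, then~\eqref{e:U} gives $|U|\lesssim|\theta|^j\rho_j$ under the tooth, while $y_+^p\le\rho_j^p$. The tooth contains $\mathcal O(q^d\rho_j^2)$ samples in the support of $W$, so it contributes $\lesssim|\theta|^j(\delta\lambda^j)^{p+2}$.

If $\eta_\kappa=1/q$, the probe contains no sample with $y>0$. Otherwise it contains $\mathcal O(q^d\eta_\kappa^\kappa)$ such samples in the support of $W$, and it contributes $\lesssim|\theta|^J\eta_\kappa^{p+\kappa/2}=|\theta|^J\epsilon$. For $q=\infty$, these counts are replaced by volumes.

Summing by means of~\eqref{e:ratio}, we get $\|F-u\|_q+\epsilon\|v\|\lesssim\delta^{p+2}$. By~\eqref{e:R}, the spline $e=s-u$ therefore satisfies
\begin{equation}\label{e:Delta}
\Delta:=\|e\|_q\lesssim\Lambda\,\delta^{p+2}.
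\end{equation}

\emph{Step 3: every spline that fits the data grows.} Let $G_0(x)$ be the maximum of the plateau and the teeth, and let
\[
\Sigma=\{(x,y):\ -p-1\le x\le x_J,\ -p-1\le y\le G_0(x)\}.
\]
The domain contains all points with $(x,y)\in\Sigma$ and $w\in[-p-2,p+2]^{d-2}$. Fix $w\in[-\frac12,\frac12]^{d-2}$. Lemma~\ref{l:uni}(b), applied in the variable $w$, shows that $\|e(\cdot,w,\cdot)\|_{q,\Sigma}\lesssim\Delta$. Write $a=a_e(\cdot,w)$.

The plateau has height $\frac12\ge1/q$. Applying~\eqref{e:jumpd} on each of its vertical grid lines gives $\|a\|_{q,[-p-1,1]}\lesssim\Delta$. This interval contains $p+1$ consecutive knot intervals with $x_0$ in the interior of their union. Hence $|\ell_0(a)|\lesssim\Delta$ by Lemma~\ref{l:uni}(b).

Next we claim that
\begin{equation}\label{e:tooth}
|a(x_j)|\lesssim\rho_j^{-(p+1)}\Delta,\qquad0\le j<J .
\end{equation}
Suppose first that $\rho_j\ge2(p+1)/q$. On $I=[x_j,x_j+\rho_j/2]$ we have $G_0\ge\rho_j/2$, and $a$ is a polynomial there. Lemma~\ref{l:uni}(a) and~\eqref{e:jumpd} give
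\[
|a(x_j)|\lesssim\rho_j^{-1/2}\|a\|_{q,I}\lesssim\rho_j^{-(p+1)}\Delta .
\]
In the remaining case $\rho_j\asymp1/q$, and $x_j$ is a grid point by~\eqref{e:grid}. Then~\eqref{e:jumpd} on the single line $x=x_j$ gives $\rho_j^{p+1/2}|a(x_j)|\lesssim q^{1/2}\Delta$. This proves~\eqref{e:tooth}.

We insert these bounds into~\eqref{e:rec} and use $\rho_j\ge\delta\lambda^j$, \eqref{e:ratio} and~\eqref{e:Delta}:
\[
|\theta^{-J}\ell_J(a)|\lesssim\Delta\Big(1+\delta^{-(p+1)}\sum_{j\ge0}|\theta|^{-j}\lambda^{-j(p+1)}\Big)\lesssim\Lambda\,\delta .
\]
On the other hand, $a_u=UW$, so that $|\theta^{-J}\ell_J(a_u(\cdot,w))|=|R(\theta)|\,W(w)\gtrsim1$. We now fix $\delta$ as a sufficiently small multiple of $1/\Lambda$. Since $s=u+e$, we obtain
\begin{equation}\label{e:big}
|\ell_J(a_s(\cdot,w))|\gtrsim|\theta|^J\gtrsim1/\epsilon,\qquad w\in[-\tfrac12,\tfrac12]^{d-2}.
\end{equation}

\emph{Step 4: the probe reveals the growth.} On $[x_J,x_J+\frac12]$ the function $a_s(\cdot,w)$ is a polynomial of degree at most $p$, and this polynomial determines the coefficients that occur in $\ell_J$. By~\eqref{e:big} and equivalence of norms, its $L^2$ norm on this interval is $\gtrsim1/\epsilon$, and so is its largest absolute value at the $p+1$ points $x_J+\frac i{2p}$. The domain contains the vertical segments $|y|\le\rho$ over the points of $T$ with $w\in[-\frac12,\frac12]^{d-2}$, and $F$ vanishes near them. Both conclusions now follow from~\eqref{e:jumpc}.
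\end{proof}

\subsection{Consequences for least squares solvers}\label{ss:proofs}

The chain yields a lower bound that does not depend on how the system is solved. It is analogous in spirit to the impossibility theorem of~\cite{PTK} for equispaced samples.

\begin{theorem}\label{t:any}
There is a $c_0>0$, and for each $\Lambda\ge1$ an $\epsilon_0>0$, with the following property. Let $n\ge n_0$, $(p,q)\ne(1,2)$ and $e^{-c_0n}\le\epsilon\le\epsilon_0$. Then there are $\Omega\in\cL$ and $f\in C^\infty_c(\R^d)$ with $\|f\|_{H^{p+1}}\le1$ such that every spline $s$ satisfying~\eqref{e:R} has
\[
\|f-s(n\,\cdot)\|_{H^m(\Omega)}\gtrsim\eta_1^{\,p+1/2-m}\,h^{p+1-m}/\epsilon,\qquad0\le m\le p .
\]
For another such pair, every such spline has $\|f-s(n\,\cdot)\|_{L^\infty(\Omega)}\gtrsim\eta_d^{\,p}\,h^{p+1-d/2}/\epsilon$. The implied constants may depend on $\Lambda$.
\end{theorem}

\begin{proof}
For small $\epsilon_0$ and $c_0$ we have $5\le J\le n/4$, so a chain with $\rho=\eta_\kappa/4$ fits on the top face. Put $G=0$ elsewhere. Let $f$ be a small multiple of $h^{p+1-d/2}F(n\,\cdot)$, and rescale the estimates of Proposition~\ref{p:chain}.
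\end{proof}

In particular, for fixed $q$ and under the hypotheses of the theorem, the AZ algorithm with a truncated SVD has a worst-case $L^2$ error of at least a constant times $h^{p+1}/\epsilon$. If its first step is solved without truncation, then~\eqref{e:R} holds with $\epsilon=e^{-c_0n}$, and the worst-case error grows exponentially with $n$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bounds are those of Proposition~\ref{p:upper}. For $E_\infty$, note that $h^{1/2}\le h^{p+1}/\epsilon$ when $\epsilon\le h^{p+1/2}$. The lower bounds are~\eqref{e:lower1} and Theorem~\ref{t:any} with $\Lambda=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:opt}]
For $\epsilon=h^{p+1/2}$ we have $\eta_1=1/\min\{q,n\}$, and Proposition~\ref{p:upper} gives the upper bound. If $q\le n$ or $\epsilon\ge h^{p+1/2}$, then $\eta_1\ge1/\min\{q,n\}$, and~\eqref{e:lower1} gives the lower bound. Otherwise $q>n$, and the computed coefficients satisfy~\eqref{e:R} with the larger threshold $h^{p+1/2}$. Theorem~\ref{t:any} then gives an error $\gtrsim h^{p+1-2m}$.
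\end{proof}

\section{Application to fixed geometries}\label{s:fixed}

\subsection{Smooth domains}

The failure of linear oversampling does not require a specially designed boundary.

\begin{proposition}\label{p:smooth}
Let $\Omega\in\cL$ have a $C^2$ boundary, let $n$ be sufficiently large, and let $q$ be finite. Suppose that the maximum of $t_d$ on $n\Omega$ exceeds a knot by an amount in $[\frac1{4q},\frac1{2q})$. Then, for every $\epsilon$,
\[
\|1-\cS1\|_{L^2(\Omega)}\gtrsim h^{(d+1)/4}q^{-p-(d+1)/4},\qquad\|1-\cS1\|_{L^\infty(\Omega)}\gtrsim q^{-p},
\]
with constants that may depend on $\Omega$.
\end{proposition}

\begin{proof}
Measure $y$ from this knot. The top B-splines vanish at all samples, so their coefficients are zero and $\psi=0$. At a highest point, $n\Omega$ has an interior tangent ball of radius $\gtrsim n$. Hence it contains $D\times[-1,\frac1{8q}]$ for a ball $D\subset\R^{d-1}$ of radius $\gtrsim(n/q)^{1/2}$. By~\eqref{e:top} and~\eqref{e:jumpc}, on each vertical segment of this cylinder $s-1$ has $L^2$ norm $\gtrsim q^{-p-1/2}$ and maximum norm $\gtrsim q^{-p}$. Integrate over $D$ and rescale.
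\end{proof}

As an example, take the disk with centre $(\frac12,\frac12)$ and radius $0.4$ from~\cite{CH}, and $q=2$. The condition holds for $n\equiv8\pmod{10}$ if $p$ is odd, and for $n\equiv3\pmod{10}$ if $p$ is even. Thus the approximations of the constant function do not converge uniformly on this disk, and their order in $L^2$ is at most $3/4$.

\subsection{One domain for all parameters}

In Theorem~\ref{t:main} the domain is chosen after the parameters. The losses persist if the parameters may be tuned to the domain.

\begin{theorem}\label{t:fixed}
There are a domain $\Omega\in\cL$ and infinitely many $n$ such that the following holds for all $q\in\{2,3,\dots,\infty\}$.
\begin{enumerate}
\item For $0<\epsilon\le h^{1/2}$ and $0\le m\le p$,
\[
E_m(\Omega)\gtrsim(\log n)^{-2p-3}\,h^{1/2-m}\min\{q,n\}^{m-p-1/2}.
\]
\item For all $\epsilon>0$,
\[
\sup_{\|f\|_{C^{p+1}}\le1}\|f-\cS f\|_{L^\infty(\Omega)}\gtrsim(\log n)^{-2p}\,h^{2p(p+1)/(2p+d)}.
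\]
\end{enumerate}
\end{theorem}

In the plane, the uniform order on this domain is thus at most $p$, although the spline space approximates to order $p+1$.

\begin{proof}
Choose large integers $n_i\equiv p+1\pmod 2$ with $\sum_i1/\log n_i<\frac14$. For each of them $\xi=n_i/2$, so all constructions stand on the same face of $\Omega$, at height $\frac12$. Reserve for $n_i$ an interval of length $1/\log n_i$ in the first coordinate, these intervals being disjoint and contained in $[\frac38,\frac58]$. Over the interval for $n=n_i$ we place the following, side by side, with $\omega\asymp(\log n)^{-3}$:
\begin{itemize}
\item terraces of heights $2^{-l}$ for $2\le l\le2\log_2n$;
\item a field of cones of height $h^{2(p+1)/(2p+d)}(\log n)^{-2}$;
\item for both values of $\kappa$ and for each $q\ge3$, a chain designed for $\Lambda=1$ and the threshold $\epsilon_\kappa$, with $\rho=\frac14\epsilon_\kappa^{2/(2p+\kappa)}$. Here $\epsilon_1=h^{p+1/2}$ and $\epsilon_d=h^{p+1}$.
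\end{itemize}
Only finitely many chains are needed for each $n$. Indeed, $\lambda^J\ge\epsilon_\kappa^{2/(2p+3)}$, so one chain serves all $q\ge2(p+1)\delta^{-1}\epsilon_\kappa^{-2/(2p+3)}$, by the second alternative in~\eqref{e:grid}. That leaves $\mathcal O(n^{(2p+2)/(2p+3)})$ chains of length $\mathcal O(\log n)$. In the dilated coordinates everything together occupies a width $\mathcal O(n/\log^2n)$, and therefore fits. We let each piece decay to zero with slope at most one. The total profile is a supremum of $1$-Lipschitz functions, so $\Omega$ has the form~\eqref{e:graph} for every $n_i$.

\emph{Proof of statement 1.} If $q\le n$, apply Proposition~\ref{p:terrace} to the terrace with $\frac1{4q}\le\rho<\frac1{2q}$. If $q>n$ and $\epsilon\ge\epsilon_1$, apply it to a terrace with $\rho\asymp h(\log n)^{-2}$, which satisfies the second condition in~\eqref{e:hidden}. If $q>n$ and $\epsilon<\epsilon_1$, then~\eqref{e:R} holds with threshold $\epsilon_1$. The chain with $\kappa=1$ then gives an error $\gtrsim h^{p+1-2m}$, as in the proof of Theorem~\ref{t:any}.

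\emph{Proof of statement 2.} If $q=2$ or $\epsilon\ge\epsilon_d$, the field of cones satisfies~\eqref{e:hidden}, and Proposition~\ref{p:terrace} gives the claim. Otherwise~\eqref{e:R} holds with threshold $\epsilon_d$, and we use the chain with $\kappa=d$. The function $f=h^{p+1}F(n\,\cdot)$ has bounded $C^{p+1}$ norm. By Proposition~\ref{p:chain} its error is
\[
\gtrsim h^{p+1}\epsilon_d^{2p/(2p+d)}/\epsilon_d=h^{2p(p+1)/(2p+d)}.\qedhere
\]
\end{proof}

\section{Concluding remarks}

We have shown how much accuracy can be gained by tuning spline extension with a truncated SVD on Lipschitz domains. Quadratic oversampling restores the optimal order in $L^2$. No amount of oversampling restores it in the maximum norm or, for thresholds up to $h^{1/2}$, in the derivatives. The obstacle is a conflict between two requirements: reproducing a constant near the boundary calls for a small threshold, and a small threshold lets the chain of~\S\ref{ss:chain} amplify errors. Methods that stabilize the basis avoid this conflict, because they reproduce polynomials without having to satisfy~\eqref{e:R} for a small $\epsilon$.

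Our statements concern exact arithmetic, and we have not tracked the dependence of the constants on $p$. Two questions remain open. We do not know whether the exponent in the second part of Theorem~\ref{t:fixed} is the exact worst case for $C^{p+1}$ functions. Also, the chain does not cover $(p,q)=(1,2)$, so in that case Corollary~\ref{c:opt} holds but the full dependence on $\epsilon$ is not determined.

\appendix
\section{Estimates for sampled univariate splines}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:uni}]
We take $q$ finite. The case $q=\infty$ follows by passing to the limit.

(a) The interval $I$ contains $\nu\ge p+1$ grid points, with $\nu\asymp q|I|$. Put $\nu'=\lfloor\nu/(p+1)\rfloor$. The first $(p+1)\nu'$ points split into $\nu'$ arithmetic progressions, each with $p+1$ points and spacing $\nu'/q\asymp|I|$. By Lagrange interpolation, $\|\pi\|^2_{L^\infty(I^*)}$ is bounded by a constant times the sum of $|\pi|^2$ over any one progression. Adding these bounds gives $\nu'\|\pi\|^2_{L^\infty(I^*)}\lesssim q\|\pi\|_{q,I}^2$.

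(b) Translate so that $I=[0,p+1]$. The relevant B-splines are positive on the intervals $(i-p-1,i)$, $i=1,\dots,2p+1$. Since $q\ge2$, there is a grid point $t_i$ in $(\frac{i-1}2,\frac i2]\subset I\cap(i-p-1,i)$, and these points increase with $i$. By the Schoenberg--Whitney theorem~\cite{Schumaker}, the collocation matrix of consecutive B-splines at increasing points is invertible if its diagonal entries are non-zero. Hence $\|s\|_{q,I}^2$ is a positive definite quadratic form in the $2p+1$ coefficients. It does not depend on the position of $I$, because the grid is invariant under integer shifts. As $q\to\infty$ these forms converge to $\|s\|^2_{L^2(I)}$, which is also positive definite. Their smallest eigenvalues are therefore bounded below uniformly in $q$.

(c) The estimates~\eqref{e:jumpc} follow by scaling, since $y_+^{p-m}$ has positive distance on $[-1,1]$ from the polynomials of degree at most $p$. Here $y_+^0$ is the unit step.

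For~\eqref{e:jumpd}, write $s=\pi+a\,y_+^p$ on $[-1,1]$. We have
\[
\|\pi\|_{q,[0,\rho]}\lesssim\rho^{1/2}\|\pi\|_{L^\infty(0,\rho)}\lesssim\|s\|_{q,[-p-1,0]}.
\]
The second inequality follows from (a) with $I=[-(p+1)\rho,0]$ if $(p+1)\rho\le1$, and from (b) otherwise. The interval $(0,\rho]$ contains at least $\lfloor q\rho\rfloor\ge q\rho/2$ grid points, and the $i$th of them has $y\ge(i-\frac12)/q$. Thus $\|y_+^p\|_{q,[0,\rho]}\gtrsim\rho^{p+1/2}$. The triangle inequality applied to $a\,y_+^p=s-\pi$ completes the proof.
\end{proof}

\end{document}
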